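# Tight Bounds on Action Panels for Active Sequential Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In *active sequential hypothesis testing* (ASHT), a learner identifies one of $n$ hypotheses by selecting actions with noisy outcomes. The set of possible actions may be enormous, while only a small *panel* of them can be kept available. We ask how much the optimal cost grows when the learner is confined to the best panel of $m$ actions. Without noise, $n^2$ actions lose nothing. For arbitrary noise and every error $\delta\le 1/4$, we compute in polynomial time a panel of $\frac32n(n-1)$ actions that loses a factor $O(\log n)$. Both parameters are optimal up to constants: fewer than $n(n-1)$ actions can lose an unbounded factor, and even $\exp(n^{0.99})$ actions can lose $\Omega(\log n)$. More precisely, for $\delta=1/n$ the worst-case loss is $\Theta(\log(n/\log m))$ throughout $\frac32n^2\le m\le e^{n/\log n}$. In contrast, partially adaptive algorithms lose only a factor $1+\varepsilon$ on a panel of size polynomial in $n$, $1/\varepsilon$ and $1/\delta$. All our lower bounds are unconditional.

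## 1 Introduction

Suppose that a learner must decide which of $n$ known hypotheses is true. It repeatedly selects an action and observes an outcome whose distribution depends on that action and on the truth. It must answer correctly with probability $1-\delta$, using as few selections as possible.

Gan, Jia and Li [9] introduced approximation algorithms for this problem. Their motivation was cancer blood testing, where there are few hypotheses but billions of candidate tests. They therefore sought approximation ratios that do not depend on the number of actions.

A good ratio, however, does not limit how many different actions an algorithm may call for. A laboratory has to prepare every test that its protocol might request for any patient. In a noiseless problem this is harmless, because a decision tree with $n$ leaves needs at most $n-1$ tests. With noise the tree has no bounded size, and each posterior may ask for its own action. This raises a basic question: *can the action set be cut down, before any outcome is seen, to a size that depends only on $n$, and at what price?*

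We answer this question for both types of adaptivity studied in [9] (see Table 1). Near-optimal testing can require exponentially many distinct actions, but only when noise and full adaptivity occur together. In that case a quadratic panel, found by linear programming, is as good in the worst case as any panel of size $\exp(n^{0.99})$, up to a constant factor.

| Adaptivity | Panel size $m$ | Error $\delta$ | Worst-case loss |
|---|---|---|---|
| Partial | $(n/\varepsilon\delta)^{O(1)}$ | any | $\le 1+\varepsilon$ |
| Full | $<n(n-1)$ | $\to0$ | unbounded |
| Full | $\frac32n(n-1)$ | any | $O(\log n)$ |
| Full | $\frac32n^2$ to $e^{n/\log n}$ | $n^{-c}$, $c\ge1$ | $\Theta(\log(n/\log m))$ |
| Full | $(n/\varepsilon\delta)^{O(n)}$ | any | $\le 1+\varepsilon$ |

*Table 1: Summary of results, for $\delta\le 1/4$.*

**Related Work.** Three lines of research are relevant.

(a) **Support of Optimal Designs.** Elfving [8] and Chernoff [4] bounded the number of experiments in optimal non-adaptive designs for estimation. Chernoff's sequential test [5] uses one mixture of actions per hypothesis. Under its regularity conditions, $n(n-1)$ actions thus suffice for a fixed instance as $\delta\to0$. See [18] for later developments. Such limits ignore the cost of finding a good guess, which can dominate at any given $\delta$. The action set is also treated as a design variable in [7] and, for families of bandits, in [23]. We know of no earlier non-asymptotic bound on panel size for noisy ASHT.

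(b) **Approximation Algorithms for Decision Trees.** The noiseless problem has $O(\log n)$-approximations [14, 11]. The guarantees under noise in [3, 13, 9] involve a separation parameter or a special noise model. Price and Zhou [19] obtain a logarithmic overhead for agnostic active learning. These works do not address how many distinct actions a noisy instance requires.

(c) **Sources of Our Techniques.** Our linear program combines Chernoff's program with a noisy form of the classical adversary bound of Laplante and Magniez [16], as written in [1]. We round it by Thompson sampling [20] from a tempered posterior (cf. [22]). Our lossless panels adapt Krylov's smoothing argument for controlled diffusions [15, 12] and use a belief grid as in [17]. The two-stage gadget in Theorem 4 adapts the approximate addressing idea of Gavinsky et al. [10] and Ben-David and Blais [2].

## 2 Model

An instance consists of a set $H$ of $n\ge2$ hypotheses, a prior $\pi$ with full support, a finite action set $A$, and outcome distributions $P_{h,a}$. Actions may be repeated, and each selection gives a fresh independent outcome. We write the proofs for finite outcome sets. No bound depends on their size, and for densities the sums become integrals.

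**Assumption 1.** For all $h\ne g$, some action has $P_{h,a}\neq P_{g,a}$.

A **fully adaptive** algorithm chooses each action from the history so far. A **partially adaptive** algorithm draws its whole action sequence in advance and adapts only its stopping time and output. We allow private randomness, both in our algorithms and in the optimum.

An algorithm has **$\delta$-PAC-error** if under every $h$ it outputs $h$ with probability at least $1-\delta$. Throughout, $\delta\in(0,1/4]$. We write $t_h$ for its expected number of steps under $h$. Its cost is $\sum_h\pi(h)t_h$.

**Definition 1.** A **panel** is a set $A'\subseteq A$. Let $\mathrm{OPT}^{\rm FA}_\delta(A')$ be the infimum cost of fully adaptive $\delta$-PAC-error algorithms that use only $A'$. The **worst-case loss** is
$$\Gamma^{\rm FA}_\delta(n,m)=\sup_{\text{instances}}\ \min_{|A'|\le m}\frac{\mathrm{OPT}^{\rm FA}_\delta(A')}{\mathrm{OPT}^{\rm FA}_\delta(A)},$$
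where instances have $n$ hypotheses. Define $\Gamma^{\rm PA}_\delta$ likewise for partially adaptive algorithms.

For $\theta\in(0,1)$ let
$$d^\theta_a(h,g)=1-\sum_yP_{h,a}(y)^{1-\theta}P_{g,a}(y)^\theta .$$
The case $d_a:=d_a^{1/2}$ is the squared Hellinger distance. Its square root is a pseudometric, and it is at least half the squared total variation distance. If $R_t(g)$ is the likelihood ratio of $g$ to $h$ after $t$ steps, then
$$\mathbb E_h\big[R_{t+1}(g)^\theta\mid\text{history, next action }a\big]=R_t(g)^\theta\big(1-d^\theta_a(h,g)\big).\tag{1}$$
Running times assume that likelihoods can be evaluated and that the numbers $d_a^\theta(h,g)$ are known within a factor of two.

## 3 Our Guarantees

**Theorem 1.** There is an absolute constant $C$ such that, for all $\varepsilon\in(0,1]$:

- $\Gamma^{\rm PA}_\delta(n,m)\le1+\varepsilon$ if $m\ge(n/\varepsilon\delta)^{C}$;
- $\Gamma^{\rm FA}_\delta(n,m)\le1+\varepsilon$ if $m\ge(n/\varepsilon\delta)^{Cn}$.

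**Theorem 2.** (a) For every instance, one can compute in polynomial time a panel of at most $\frac32n(n-1)$ actions, and a $\delta$-PAC-error algorithm on it, with cost $O(\log n)\,\mathrm{OPT}^{\rm FA}_\delta(A)$.

(b) If $m<n(n-1)$, then $\sup_\delta\Gamma^{\rm FA}_\delta(n,m)=\infty$.

**Theorem 3.** Fix $c\ge1$ and let $\delta=n^{-c}$. For $n\ge16$ and $m\ge\frac32n^2$,
$$\Omega\Big(\log\Big(2+\frac n{\log m}\Big)\Big)\le\Gamma^{\rm FA}_\delta(n,m)\le O\Big(\log\Big(2+\frac{n\log n}{\log m}\Big)\Big).$$
The two sides agree up to constants when $m\le e^{n/\log n}$.

Nearly all of this loss already appears in the Bernoulli model of [9].

**Theorem 4.** Fix $\gamma\in(0,1)$ and $\delta\in(0,1/4]$. For large $n$ there is an instance with uniform prior and Bernoulli parameters in $[1/4,3/4]$ on which every panel of at most $\exp(n^{1-\gamma})$ actions increases the fully adaptive optimum by a factor $\Omega(\gamma\log n/\log\log n)$.

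We note three consequences.

1. **Size of a near-optimal panel.** At $\delta=1/n$ and for any constant loss greater than one, the worst-case number of actions needed is $\exp(\widetilde\Theta(n))$ under full adaptivity. Under partial adaptivity it is polynomial.
2. **Role of noise.** A noiseless instance has an optimal algorithm that mixes at most $n+1$ trees, since there are $n$ error constraints. Each tree needs at most $n-1$ tests, so $n^2$ actions lose nothing.
3. **Comparison with [9].** The fully adaptive ratio there is $O(s^{-1}\log(n/\delta)\log n)$, where $s$ is the smallest nonzero KL divergence, and selecting an action takes $O(n|A|)$ time. The ratio in Theorem 2 has no dependence on $s$ or $\delta$. After preprocessing, selecting an action takes $O(n)$ operations. For the eight cancer types considered in [9], the panel has at most 84 tests.

## 4 Nearly Lossless Panels

Theorem 1 follows from a statement that holds for each hypothesis separately.

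**Proposition 1.** Let $\Pi$ have $\delta$-PAC-error and finite costs $t_h$, and let $\varepsilon\in(0,1]$. Some $\delta$-PAC-error algorithm has costs at most $(1+\varepsilon)t_h$ and uses $(n/\varepsilon\delta)^{O(n)}$ actions. If $\Pi$ is partially adaptive, the new algorithm can be taken partially adaptive, with $(n/\varepsilon\delta)^{O(1)}$ actions.

**Background: Piecewise Constant Controls.** Krylov [15] showed that the control of a diffusion can be held constant on short intervals at little cost. His proof smooths the value function of the restricted problem and evaluates it along an unrestricted control.

**Challenge.** Our horizon is not bounded in terms of $n$. The posterior can jump, and different pairs of hypotheses separate on unrelated time scales. The error $\delta$ must also be preserved exactly.

**Proof Sketch for Proposition 1.** The complete proof is in Appendix B. It has three steps.

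(A) We spend an $\varepsilon$ fraction of the time on a *backup* that cycles through the best action for each pair. By time $t$ it confines the truth to a cell within which every action has $d_a\le\mathrm{poly}(n/\varepsilon\delta)/t$.

(B) Within such a cell, a short stretch of $\Pi$ can be replaced by repetitions of a single action. Polynomially many stretches suffice.

(C) A fixed sequence then needs one action per stretch. A fully adaptive algorithm needs one per stretch and per point of a grid of posteriors.

## 5 Fully Adaptive Algorithm

**Background: The Adversary Bound.** A query algorithm that distinguishes two inputs must query a position where they differ *under both inputs* [16]. We need a noisy version. Fix $\theta=1/\log_2(1/\delta)\le 1/2$, so that $\delta^\theta=1/2$. Write $|x|=\sum_ax(a)$.

Our linear program minimizes $\sum_h\pi(h)|x_h|$ over vectors $x_h\in\mathbb R_+^A$, subject to the following for all $h\neq g$:
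$$\sum_a\min\{x_h(a),x_g(a)\}\,d_a(h,g)\ge1,\tag{2}$$
$$\sum_ax_h(a)\,d^\theta_a(h,g)\ge1.\tag{3}$$
The minima are linearized with auxiliary variables. The next result is proved in Appendix A.

**Proposition 2.** Take any $\delta$-PAC-error algorithm of finite cost. Let $x_h(a)$ be $140$ times its expected number of selections of $a$ under $h$. Then (2) and (3) hold.

**Our Algorithm.** Solve the program. Then, for each action $a$, multiply the whole column $(x_h(a))_{h\in H}$ by a new variable $w_a\ge0$. The objective and all $\binom n2+n(n-1)$ constraints are linear in $w$, and $w\equiv1$ is feasible. A basic optimal $w$ therefore has at most $\frac32n(n-1)$ nonzero entries.

These actions form the panel. Let $x$ now denote the rescaled solution, whose value is at most $140\,\mathrm{OPT}^{\rm FA}_\delta(A)$. Let $H_k=\{h:|x_h|\le2^k\}$, and let $k_h$ be the least $k\ge0$ with $h\in H_k$.

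> **Algorithm 1.** For $k=0,1,2,\dots$ with $H_k\ne\emptyset$, set $N=\lceil16\cdot2^k\ln n\rceil$ and run the following round.
>
> 1. *Explore.* Give each $g\in H_k$ weight $1$. Repeat $N$ times: draw $f$ in proportion to the weights, select $a\sim x_f/|x_f|$, observe $y$, and multiply the weight of each $g$ by $\sqrt{P_{g,a}(y)}$.
> 2. *Guess.* Let $f$ have the largest weight. Set $j=k-k_f$ and $\tau=\delta/(n2^{j+2})$.
> 3. *Verify.* Select $N$ actions independently from $x_f/|x_f|$. Return $f$ if, on these outcomes alone, every $g\in H\setminus\{f\}$ has likelihood at most $\tau$ times that of $f$.

**Analysis.** The key fact is that exploration makes progress under every true hypothesis, even when the weights concentrate on a wrong one.

**Lemma 1.** Let $h\in H_k$ be true, and let $\Phi_t=\sum_{g\in H_k}\sqrt{R_t(g)}$ after $t$ exploration steps of round $k$. Then $\mathbb E_h[\Phi_t-1]\le n\exp(-t/2^{k+2})$.

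*Proof.* The normalized weights are $\mu(g)=\sqrt{R_t(g)}/\Phi_t$, so $\mu(h)=1/\Phi_t$. Put $c(f,g)=\sum_ax_f(a)d_a(h,g)$. By (1),
$$\mathbb E_h[\Phi_{t+1}\mid\text{history}]\le\Phi_t\Big(1-2^{-k}\sum_{f,g}\mu(f)\mu(g)c(f,g)\Big).$$
The triangle inequality gives $d_a(h,f)+d_a(h,g)\ge d_a(f,g)/2$. Hence (2) implies $c(f,g)+c(g,f)\ge1/2$ for $f\ne g$. It also implies $c(f,f)\ge1$ for $f\ne h$.

The double sum is therefore at least $(1-\mu(h)^2)/4\ge(1-1/\Phi_t)/4$. Thus $\Phi_t-1$ contracts in expectation by a factor $1-2^{-k-2}$ at each step. ∎

*Proof of Theorem 2(a).* Under $g$, a verification accepts a given $f\ne g$ with probability at most $\tau$, by change of measure. Summing over $f$ and $j\ge0$ bounds the error by $\delta/2$.

Now let $h$ be true and $k\ge k_h$. A wrong guess requires $\Phi_N-1\ge1$, which has probability at most $n^{-3}\le1/8$ by Lemma 1. By (1), (3) and Markov's inequality, a correct guess is rejected with probability at most
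$$n\tau^{-\theta}e^{-N/|x_h|}\le2n\sqrt{n2^{j+2}}\;n^{-16\cdot2^j}\le1/8 .$$
So each round $k\ge k_h$ terminates with probability at least $3/4$. Round $k$ costs $O(2^k\log n)$, so the expected cost is $O(2^{k_h}\log n)$. Finally, (2) gives $|x_h|\ge1$, and hence $2^{k_h}\le2|x_h|$. ∎

Appendix C combines this algorithm with Proposition 1 to prove the upper bound in Theorem 3.

## 6 Lower Bounds

### 6.1 Exponentially Large Panels

The idea is that a noisy action rules out a random half of the alternatives. Ruling out the other half in one step takes an action made for that particular half.

*Proof of the lower bound in Theorem 3.* Let $K=n/\ln m$. Since the loss is at least $1$, we may assume that $K$ exceeds a large constant. Put $k=\lfloor\frac12\log_2K\rfloor$ and $N=4km$. Let $H=\{h_0\}\cup U$ with $|U|=n-1$.

Choose $S_1,\dots,S_N\subseteq U$ that cover $U$, separate all its pairs, and satisfy
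$$\Big|\bigcap_{j\in J}S_j\setminus\bigcup_{i\in I}S_i\Big|\ge2^{-k-1}|U|\quad\text{for all disjoint }I,J\text{ with }|I|+|J|\le k.\tag{4}$$
Uniformly random sets work. There are $e^{O(k\ln m)}$ pairs $(I,J)$, and by a Chernoff bound each violates (4) with probability at most $e^{-2^{-k}|U|/8}\le e^{-\Omega(\sqrt K\ln m)}$. Covering or separation fails with probability at most $n^22^{-N}$.

The actions are as follows.

- Action $i\in[N]$ reports, without noise, whether the truth lies in $S_i$.
- Action $\star$ returns a uniform $j\in[N]$ under $h_0$. Under $g\in U$, it returns a uniform $j$ among those with $g\in S_j$.

Set $\pi(h_0)=1-1/n$ and spread the rest evenly.

With all actions available, select $\star$ and then the action $j$ that it returns. A negative answer proves $h_0$. Otherwise, at most $n-2$ further actions identify the truth. So the optimum is at most $3$.

Now fix a panel of size $m$, and suppose that an algorithm on it has $t_{h_0}\le k/8$. Call a transcript *good* if it has at most $k$ steps, outputs $h_0$, and no outcome of $\star$ names an action in the panel. Under $h_0$ the transcript is good with probability at least $1-\frac18-\delta-km/N\ge\frac12$.

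In such a transcript, the set $I$ of noiseless actions selected is disjoint from the set $J$ of outcomes of $\star$. Every $g$ in the set in (4) gives the transcript at least the probability that $h_0$ does. Averaging over $U$, some $g$ is mistaken for $h_0$ with probability at least $2^{-k-2}>1/n\ge\delta$. This is a contradiction, so the loss is $\Omega(k)$. ∎

Theorem 4 replaces $\star$ by many weak binary actions. Its proof is in Appendix D.

### 6.2 Subquadratic Panels

*Proof of Theorem 2(b).* Fix an integer $k\ge1$, put $\beta=1/(4k)$, and take the uniform prior. For each ordered pair $h\ne g$, create a Bernoulli action $(h,g)$. Its parameter is $1/2$ under $h$, $0$ under $g$, and $\beta$ under all other hypotheses.

Cycle through all actions, discarding $g$ whenever an action $(\cdot,g)$ returns $1$, until one hypothesis remains. This never errs and costs at most $2n^3$.

A panel of fewer than $n(n-1)$ actions omits some $(h,g)$. Under $h$, each step then yields an outcome impossible under $g$ with probability at most $\beta$. Every other outcome has probability at least $\beta$ under $g$.

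Suppose that $t_h\le k/4$. Then with probability at least $1/4$ under $h$, the algorithm outputs $h$ within $k$ steps and sees no outcome impossible under $g$. Its error under $g$ is therefore at least $\beta^k/4$. For smaller $\delta$ the loss is at least $k/(8n^4)$, and $k$ is arbitrary. ∎

## 7 Conclusions

For full adaptivity and polynomially small error, we determined the worst-case loss up to a constant factor, from quadratic to almost exponential panel sizes. Three questions remain open. At constant error, our bounds differ by a factor $\log\log n$. Theorem 2(b) uses a very small $\delta$, so subquadratic panels may suffice at moderate error. Finally, Theorem 1 and the upper bound in Theorem 3 are existence results, and we have not studied the complexity of finding those panels.

## References

[1] A. Ambainis, M. Kokainis, K. Prūsis, J. Vihrovs, A. Zajakins. All classical adversary methods are equivalent for total functions. arXiv:1709.08985.

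[2] S. Ben-David, E. Blais. A tight composition theorem for the randomized query complexity of partial functions. FOCS, 2020.

[3] Y. Chen, S. H. Hassani, A. Karbasi, A. Krause. Sequential information maximization: When is greedy near-optimal? COLT, 2015.

[4] H. Chernoff. Locally optimal designs for estimating parameters. Ann. Math. Statist., 1953.

[5] H. Chernoff. Sequential design of experiments. Ann. Math. Statist., 1959.

[6] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[7] A. Das, D. Gupta. Identifying intelligent processes via online sequential testing. arXiv:2609.26193.

[8] G. Elfving. Optimum allocation in linear regression theory. Ann. Math. Statist., 1952.

[9] K. Gan, S. Jia, A. A. Li. Greedy approximation algorithms for active sequential hypothesis testing. NeurIPS, 2021.

[10] D. Gavinsky, T. Lee, M. Santha, S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. ICALP, 2019.

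[11] A. Gupta, V. Nagarajan, R. Ravi. Approximation algorithms for optimal decision trees and adaptive TSP problems. Math. Oper. Res., 2017.

[12] E. R. Jakobsen, A. Picarelli, C. Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. arXiv:1901.01193.

[13] S. Jia, V. Nagarajan, F. Navidi, R. Ravi. Optimal decision tree with noisy outcomes. NeurIPS, 2019.

[14] S. R. Kosaraju, T. M. Przytycka, R. Borgstrom. On an optimal split tree problem. WADS, 1999.

[15] N. V. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. Electron. J. Probab., 1999.

[16] S. Laplante, F. Magniez. Lower bounds for randomized and quantum query complexity using Kolmogorov arguments. CCC, 2004.

[17] W. S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. Oper. Res., 1991.

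[18] M. Naghshvar, T. Javidi. Active sequential hypothesis testing. Ann. Statist., 2013.

[19] E. Price, Y. Zhou. A competitive algorithm for agnostic active learning. NeurIPS, 2023.

[20] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. Biometrika, 1933.

[21] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM, 1989.

[22] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. Ann. Statist., 2006.

[23] Q. Zhou, M. Kozdoba, S. Mannor. Representative action selection for large action space bandit families. arXiv:2505.18269.

## A Proof of Proposition 2

Fix $h\ne g$. Let $\nu_h(a)$ be the expected number of selections of $a$ under $h$. Let $p$ and $q$ denote probabilities of histories under $h$ and $g$.

**Constraint (2).** Interrupt the algorithm as soon as $q/p\notin[1/2,2]$. Let $\Delta$ be the total variation distance between the two laws of the resulting final history. On an interrupted history, $\min\{p,q\}\le|p-q|$. Hence the original algorithm satisfies
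$$\tfrac12\le\mathbb P_h(\text{output }h)-\mathbb P_g(\text{output }h)\le\sum_{\rm final}(p-q)^++\sum_{\rm interrupted}\min\{p,q\}\le3\Delta .$$
So the two laws have squared Hellinger distance at least $1/72$.

By telescoping (1), this distance equals $\sum\sqrt{pq}\,d_a(h,g)$, summed over uninterrupted histories that end with the selection of an action $a$. On these histories $\sqrt{pq}\le\sqrt2\min\{p,q\}$. Therefore
$$\sum_a\min\{\nu_h(a),\nu_g(a)\}\,d_a(h,g)\ge\frac1{72\sqrt2}\ge\frac1{140}.$$

**Constraint (3).** This time interrupt as soon as $R_t(g)>20$, and let $R$ be the final ratio. Under $h$ the ratio is a nonnegative supermartingale, so interruption has probability at most $1/20$.

Let $E$ be the event that $h$ is output without interruption. Then $b:=\mathbb P_h(E)\ge0.7$ and $\mathbb E_h[R\mathbf 1_E]\le\delta$. Hölder's inequality on $E$ and on its complement gives
$$\mathbb E_hR^\theta\le b^{1-\theta}\delta^\theta+(1-b)^{1-\theta}\le\tfrac12\sqrt b+\sqrt{1-b}\le0.967 .$$
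The process $R_t(g)^\theta$ is bounded in $L^2$, so we may telescope (1) up to the final time. This yields
$$0.033\le\sqrt{20}\,\sum_a\nu_h(a)d_a^\theta(h,g),$$
and $0.033/\sqrt{20}>1/140$. ∎

## B Proof of Proposition 1

### B.1 A Smoothing Lemma

For an experiment $\mathcal E$ and a function $V$ of the belief $\mu$, let $\mathcal T_{\mathcal E}V(\mu)$ be the expected value of $V$ at the posterior after observing $\mathcal E$. These operators are linear and monotone, and they fix linear functions. They commute, since the order of conditionally independent observations does not matter.

Let $\beta\in(0,1]$. Let $\mathcal G$ be the experiment that under $h$ reveals $\beta\mathbf e_h+\xi$, where $\xi$ is standard Gaussian in $\mathbb R^H$. It is used only in the analysis. Write $\widetilde V=\mathcal T_{\mathcal G}V$.

The laws of $\mathcal G$ are within total variation distance $\beta$ of each other. So $|\widetilde V-V|\le2\beta$ whenever $V$ is $1$-Lipschitz in $\ell_1$.

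**Lemma 2.** Let $V$ be continuous with values in $[0,1]$. Suppose that $d_a(h,g)\le\kappa$ for all $a$ and all $h,g$ in the support of $\mu$. Consider two adaptive $r$-step strategies that, under the prior $\mu$, have the same expected action counts $\nu(a)$. Their expected values of $\widetilde V$ at the final posterior differ by $O(n^3\beta^{-3}(r\kappa)^{3/2})$.

*Proof.* Restrict to the support of $\mu$ and define
$$F_h(z)=\mathbb E\,V\big(\mathrm{softmax}(z+\beta^2\mathbf e_h+\beta\xi)\big).$$
The expectation in question equals $\sum_h\mu(h)\,\mathbb E_hF_h(z_r)$, where under $h$ we set $z_t(g)=\ln\mu(g)+\ln R_t(g)$. Coordinates other than $h$ may be $-\infty$, and derivatives in such coordinates are zero.

Let $\|F\|_{(k)}$ be the largest sup norm of a partial derivative of $F$ of order at most $k$. Differentiating the Gaussian density gives $\|F_h\|_{(3)}=O(\beta^{-3})$.

Fix $h$ and $a$. For $Y\sim P_{h,a}$, put $u_g=\sqrt{P_{g,a}(Y)/P_{h,a}(Y)}-1$. Then $|\mathbb Eu_g|\le\kappa$ and $\mathbb Eu_g^2\le2\kappa$. Selecting $a$ adds $2\ln(1+u)$ to $z$, coordinatewise. For any $F$,
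$$\Big|F(z+2\ln(1+u))-F(z)-2\sum_gu_g\partial_gF(z)\Big|=O(n)\,\|F\|_{(2)}\sum_gu_g^2 .$$
If $\|u\|_\infty\le1/2$, this is Taylor's theorem. Otherwise it follows by bounding each term separately.

Hence $L_aF(z):=\mathbb EF(z+2\ln(1+u))-F(z)$ satisfies $\|L_aF\|_{(0)}=O(n^2\kappa)\|F\|_{(2)}$. Since $L_a$ commutes with differentiation,
$$\|L_aF_h\|_{(1)}=O(n^2\kappa\beta^{-3}).\tag{5}$$

Now write
$$\mathbb E_hF_h(z_r)=F_h(z_0)+\sum_{t<r}\mathbb E_hL_{a_{t+1}}F_h(z_t).$$
By (1), the transcript laws under any two hypotheses have squared Hellinger distance at most $r\kappa$. This has two consequences.

- We have $\mathbb E_h(\sqrt{R_t(g)}-1)^2\le2r\kappa$, and so $\mathbb E_h\min\{1,\|z_t-z_0\|_1\}=O(n\sqrt{r\kappa})$.
- The expected action counts under $h$ are within $O(r\sqrt{r\kappa})$ of $\nu$ in $\ell_1$.

Together with (5), these give
$$\mathbb E_hF_h(z_r)=F_h(z_0)+\sum_a\nu(a)L_aF_h(z_0)+O\big(n^3\beta^{-3}(r\kappa)^{3/2}\big).$$
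The main terms depend on the strategy only through $\nu$. ∎

### B.2 The Backup and an Auxiliary Problem

It suffices to obtain costs $(1+O(\varepsilon))t_h$. Let $\eta=(\varepsilon\delta/n)^{C_0}$ for a large constant $C_0$. Below, "polynomial" means $(n/\varepsilon\delta)^{O(1)}$.

**The backup.** Let $\rho(h,g)=\max_a\sqrt{d_a(h,g)}$, which is a metric. Proposition 2 gives $t_h\ge t_h\rho(h,g)^2\ge1/140$ for $g\neq h$.

A *pass* of the backup selects one maximizing action for each of the $\binom n2$ pairs. After $k$ passes, (1) gives
$$\mathbb E_h\sqrt{R(g)}\le e^{-k\rho(h,g)^2}.\tag{6}$$
The backup terminates after the first pass at which some hypothesis is at least $n/\eta$ times as likely as every other, and outputs that hypothesis. Its error is at most $\eta$.

By (6), under $h$ the backup survives $k$ passes with probability at most $n\sqrt{n/\eta}\,e^{-k/(140t_h)}$. Let $b$ be its number of steps, and put $S=2(b+1)/\varepsilon$. Then
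$$\mathbb E_hS^2\le D^2t_h^2\quad\text{for some }1\le D=O(\varepsilon^{-1}n^2\log(n/\eta)).\tag{7}$$
Put $M=D^2/\varepsilon$ and $p=\varepsilon/D$. For large $C_0$ we have $\eta M\le\varepsilon$ and $3\eta\le p\delta$.

**Blocks and cells.** List the integers $i\lceil\varepsilon t_h\rceil$, for $h\in H$ and $0\le i\le\lceil M/\varepsilon\rceil$, as $0=s_0<\dots<s_J$. Then $J$ is polynomial. Block $j$ consists of steps $s_{j-1}+1,\dots,s_j$.

Let $k_j=\lfloor\varepsilon s_j/\binom n2\rfloor$ and $\Lambda=\ln(nJ/\eta)$. The *cells* of block $j$ are the components of the graph that joins $h$ and $g$ when $k_j\rho(h,g)^2\le\Lambda$. By (6), the likeliest hypothesis after $k_j$ passes lies in the true cell, except with probability $\eta/J$.

Within a cell, the triangle inequality gives
$$d_a(h,g)\le\min\{1,n^2\Lambda/k_j\}\le B/s_j,\qquad B:=n^4\Lambda/\varepsilon .\tag{8}$$

**The auxiliary problem.** In this problem the learner is told the true cell before each block. It may stop only at the times $s_j$. At $s_J$ it must either answer or abstain.

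Its *risk vector* in $[0,1]^{2n}$ has two entries for each $h$: the probability of a wrong answer, and $\mathbb E_h\min\{1,T/(Mt_h)\}$, where $T$ is the stopping time.

Delay the stopping of $\Pi$ to the next $s_j$, and let it abstain if it has not stopped by $s_J$. Its two entries for $h$ are then at most $\delta$ and $(1+\varepsilon)/M$.

**Lemma 3.** Some auxiliary algorithm has a risk vector that exceeds that of $\Pi$ by at most $\eta$ in each entry, and has the adaptivity type and number of actions stated in Proposition 1.

*Proof.* It suffices to match each convex combination of the $2n$ entries within $\eta/2$. Indeed, the minimax theorem and Carathéodory's theorem then give a mixture of $2n+1$ such algorithms that matches all entries within $\eta$.

A convex combination of the entries is $n$ times a Bayes risk, with uniform prior and a loss in $[0,1]$. We must match this Bayes risk within $\zeta=\eta/(2n)$. By fixing its random seed, we may take $\Pi$ deterministic.

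Let $K$ be an integer to be chosen. Cut each block of length at most $K$ into single steps. Cut any longer block $j$ into $K$ segments of length at most $2s_j/K$.

A *frozen* algorithm repeats one action throughout each segment. In the fully adaptive case it chooses that action freely. In the partially adaptive case it draws the action uniformly from the entries of $\Pi$'s sequence in that segment.

View the problem as a succession of stages, each of which is a stopping decision, a cell announcement or a segment. Let $V_i(\mu)$ be the optimal frozen risk from stage $i$ onward. It is a minimum of linear functions with coefficients in $[0,1]$, and so it is $1$-Lipschitz. Dynamic programming gives the following relations.

- At a stopping decision, $V_i$ is at most each linear stopping loss. If continuing is allowed, then also $V_i\le V_{i+1}$.
- At an announcement $\mathcal C$, we have $V_i=\mathcal T_{\mathcal C}V_{i+1}$.
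- At a segment of length $r$, we have $V_i\le\sum_a\frac{\nu(a)}r\mathcal T_a^rV_{i+1}$. In the fully adaptive case this holds for every $\nu\ge0$ of total mass $r$. In the partially adaptive case it holds for $\Pi$'s fixed counts.

Applying $\mathcal T_{\mathcal G}$ shows that the functions $\widetilde V_i$ satisfy the same relations.

Now evaluate $\widetilde V_i$ along the posteriors of $\Pi$. On each segment, compare $\Pi$ with the strategy that draws one action from $\nu/r$ and repeats it, where $\nu$ gives $\Pi$'s conditional expected counts. The two coincide when $r=1$. Otherwise Lemma 2 applies, with $r\kappa\le2B/K$ by (8). Summing over the stages gives
$$\text{Bayes risk of }\Pi\ \ge\ V_0-2\beta-O\big(JK\cdot n^3\beta^{-3}(B/K)^{3/2}\big),$$
where $V_0$ is evaluated at the uniform prior. Take $\beta=\zeta/8$. For a polynomial $K$, the two error terms total at most $\zeta/2$.

In the partially adaptive case, make all the draws in advance and fix their best realization. This uses at most $JK$ actions.

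In the fully adaptive case, take an $\ell_1$-net of beliefs with mesh $\zeta/(4JK)$ and size at most $(12JK/\zeta)^n$. At each segment, use the action that is optimal at the nearest net point. Each function $\mathcal T_a^rV_{i+1}$ is $1$-Lipschitz, for the same reason as $V_i$. So the rounding adds at most $\zeta/(2JK)$ per segment, and at most $\zeta/2$ in total. The algorithm uses at most $JK(12JK/\zeta)^n$ actions. ∎

### B.3 Error and Cost Analysis

With probability $p$, run only the backup. Otherwise run the algorithm of Lemma 3 as follows.

- Before block $j$, advance the backup to $\lfloor\varepsilon s_j\rfloor$ steps, and announce the cell estimated from its $k_j$ passes.
- After block $J$, continue with the backup alone.
- Stop as soon as either part gives an answer.

After a wrong announcement the main part may behave arbitrarily within its panel or sequence. The schedule is fixed in advance, so partial adaptivity is preserved. The backup adds at most $\binom n2$ actions.

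All announcements are correct except with probability $\eta$. The error is therefore at most $(1-p)\delta+3\eta\le\delta$.

Running only the backup contributes at most $pDt_h=\varepsilon t_h$ to the cost. In the other case, let $T'$ be the total number of steps. When the announcements are correct and the auxiliary algorithm answers at time $T$, we have $T'\le(1+\varepsilon)T$. If it abstains, then $T\ge Mt_h$. Hence
$$\mathbb E_h\min\{T',Mt_h\}\le(1+\varepsilon)(1+\varepsilon+\eta M)t_h+\eta Mt_h .$$
The schedule always ensures $T'\le S$. So (7) gives $\mathbb E_h(T'-Mt_h)^+\le D^2t_h/M=\varepsilon t_h$. The total cost under $h$ is $(1+O(\varepsilon))t_h$. ∎

## C Proof of the Upper Bound in Theorem 3

Fix an integer $1\le q\le n$. We show that $n^{O(q)}$ actions lose $O(\log(2n/q))$. The theorem follows by taking the largest $q$ that $m$ allows, or by Theorem 2(a) if there is none.

Let $t_h$ be the costs of an algorithm within a factor $2$ of optimal. For each $S\subseteq H$ with $|S|\le q+1$, apply Proposition 1 to the instance restricted to $S$. This gives an algorithm $\Pi_S$ with error $\delta$ and costs at most $2t_h$ on $S$. All these algorithms, together with the panel of Section 5, use $n^{O(q)}$ actions.

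Modify Algorithm 1 by setting $H_k=\{h:|x_h|+t_h\le2^k\}$ and $N=\lceil C2^k\ln(2n/q)\rceil$, for a large constant $C$. A round now proceeds as follows.

1. Explore for $N$ steps, and let $S$ consist of the $q$ heaviest hypotheses (or all of $H_k$, if it is smaller).
2. Run $\Pi_S$ to obtain a guess $f\in S$. Define $j$ and $\tau$ as before.
3. Verify for $N$ steps. Let $S'$ be the set of $g\ne f$ whose likelihood exceeds $\tau$ times that of $f$.
4. If $|S'|\le q$, run $\Pi_{S'\cup\{f\}}$ independently $4(j+3)$ times. Return $f$ if at least half of the runs do.

Abandon the round if step 2 or step 4 exceeds $C2^k$ selections or meets a history impossible for its subinstance.

**Error.** Suppose $g\ne f$ is true. Then $g\notin S'$ with probability at most $\tau$. If $g\in S'$, half of the runs err with probability at most
$$(16\delta^2)^{j+3}\le\delta^{j+3}\le\tau,$$
because $\delta\le1/n\le1/16$. Summing $2\tau$ over $f$ and $j$ gives error at most $\delta$.

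**Cost.** Suppose $h\in H_k$ is true. The round can fail in four ways.

- By Lemma 1, $\mathbb P(h\notin S)\le(n/q)(2n/q)^{-C/4}$.
- Step 2 fails with probability at most $\delta+2/C$.
- Since $n^\theta\le2$, relations (1) and (3) give $\mathbb P(|S'|>q)\le(n/q)\,2^{3+j/2}(2n/q)^{-C2^j}$.
- Step 4 takes at most $8(j+3)2^{k-j}\le24\cdot2^k$ selections in expectation, so it fails with probability at most $\tau+24/C$.

For large $C$ these probabilities sum to at most $1/4$. As in Section 5, the cost under $h$ is $O\big((|x_h|+t_h)\log(2n/q)\big)$. Averaging over $\pi$ completes the proof. ∎

## D Proof of Theorem 4

**The instance.** Outcomes are $\pm1$, and we specify their means. Put
$$\ell=\lceil n^{1-\gamma/2}\rceil,\qquad\lambda=\sqrt{24\ln\ln n},\qquad\alpha=2\lambda/\sqrt\ell,\qquad\beta=8\sqrt{(\ln n)/\ell}.$$
Choose codewords $v_h\in\{\pm1\}^\ell$ with two properties.

(i) $\langle v_h,v_g\rangle\le\ell/2$ for $h\ne g$.

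(ii) For every intersection of two halfspaces, the fraction of codewords in it is within $O(n^{-\gamma/4})$ of the fraction of the cube in it.

Independent uniform codewords satisfy both with positive probability. Property (i) follows from Hoeffding's inequality. For (ii), these sets have VC dimension $O(\ell)$ [21]. For a class of VC dimension $w$, the expected largest deviation of empirical frequencies on $n$ independent samples is $O(\sqrt{w/n})$ [6, Theorem 8.3.23].

For $z\in\{\pm1\}^\ell$, let $E_z=\{v:\langle z,v\rangle\ge\lambda\sqrt\ell\}$. There are two kinds of actions.

- *Probe* $i\in[\ell]$ has mean $\alpha v_h(i)$.
- *Reader* $(z,i)$ has mean $\beta v_h(i)$ if $v_h\in E_z$, and mean $0$ otherwise.

Since $\alpha,\beta\to0$, the Bernoulli parameters lie in $[1/4,3/4]$ for large $n$.

**Cost with all actions.** Select each probe once and call the outcome vector $z$. By Hoeffding's inequality, $v_h\in E_z$ except with probability $e^{-\lambda^2/2}$.

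Next select each reader $(z,i)$ once, obtaining a vector $y$, and output the $g$ that maximizes $\langle y,v_g\rangle$. If $v_h\in E_z$, then by (i) and Hoeffding's inequality each $g\ne h$ wins with probability at most $e^{-\beta^2\ell/32}=n^{-2}$. The error is $o(1)$, so the optimum is at most $2\ell$.

**Cost with a panel.** Let $N=\lfloor\gamma\ln n/(16\alpha^2)\rfloor$. Suppose that an algorithm on a panel of size $m\le\exp(n^{1-\gamma})$ has cost at most $N/4$. Cut off after $N$ steps, it still identifies a uniform $h$ with probability at least $1/2$. We derive a contradiction, which shows that the loss is at least $N/(8\ell)=\Omega(\gamma\log n/\log\log n)$.

In the *null model*, probes behave as above but all readers return fair coins. Let $Q$ be the law of the transcript when every outcome is a fair coin. Given codeword $v$, a null transcript has density
$$W(v)=\prod_{\text{probe steps }s}\big(1+\alpha y_sv(i_s)\big)$$
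with respect to $Q$. At any time up to $N$,
$$\mathbb E_QW(v)^2\le(1+\alpha^2)^N\le n^{\gamma/16}.\tag{9}$$
By Cauchy–Schwarz, the success probability in the null model is at most $\sqrt{n^{\gamma/16}/n}=o(1)$. It remains to show that the null model is close to the real one.

Let $E_t$ be the set $E_z$ of the reader selected at step $t$, or the empty set if no reader is selected. Let $p_t$ be the null probability that $v_h\in E_t$. We claim that $p_t\le2(\ln n)^{-3}$.

*Step 1: a codeword uniform on the whole cube.* Run the same algorithm in the null model, with $v$ uniform on $\{\pm1\}^\ell$. The posterior of $v$ is a product distribution. Its mean $\bar v$ is a martingale, and each step changes at most one coordinate, by at most $2\alpha$.

For a fixed $z$ and a fixed time, Azuma's inequality gives
$$\mathbb P\big(\langle z,\bar v\rangle\ge\lambda\sqrt\ell/2\big)\le\exp\Big(-\frac{\lambda^2\ell}{32N\alpha^2}\Big)\le e^{-\ell/\ln n}.$$
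The panel involves at most $m$ vectors $z$. If this event fails for all of them just before step $t$, Hoeffding's inequality bounds the conditional probability of $v\in E_t$ by $e^{-\lambda^2/8}$. Hence
$$p_t^{\rm cube}:=\mathbb P(v\in E_t)\le me^{-\ell/\ln n}+(\ln n)^{-3}.$$

*Step 2: transfer to the codewords.* With $W$ the density before step $t$,
$$p_t=\mathbb E_Q\,\frac1n\sum_hW(v_h)\mathbf 1[v_h\in E_t].$$
For $\Lambda=n^{\gamma/8}$ we have
$$W\le\int_0^\Lambda\mathbf 1[W>u]\,du+W^2/\Lambda .$$
For each transcript, $\ln W$ is affine on the cube. So $\{W>u\}\cap E_t$ is an intersection of two halfspaces, and (ii) applies to it. Together with (9), this gives
$$p_t\le p_t^{\rm cube}+O(\Lambda n^{-\gamma/4})+n^{\gamma/16}/\Lambda\le2(\ln n)^{-3}$$
for large $n$, as claimed.

Finally, consider the joint law of $h$ and the transcript. By the chain rule, the KL divergence of its null law from its real law is at most
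$$\beta^2\sum_{t\le N}p_t=O(1/\ln n).$$
By Pinsker's inequality, the real success probability is also $o(1)$. This is the required contradiction. ∎
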